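# Correcting Before Adapting Limits Local Training: Tight Rates for Gradient Correction with Private Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Adaptive Gradient Correction (FA-GC) adds a drift correction to each gradient before a client's private optimizer sees it. This gives the right fixed points, but its known guarantees require the local runs to be short. We determine what happens when they are long. Let $\kappa$ be the clients' condition number after preconditioning, and let $1+\omega$ be the largest ratio between the arithmetic and harmonic means of their preconditioners. With fixed preconditioners, optimally tuned FA-GC needs $\Theta(\sqrt\kappa+\omega\kappa)$ rounds per constant-factor error reduction on worst-case strongly convex quadratics. The same law holds for all smooth strongly convex losses, up to a factor $\log(e+1/\omega)$. The cause is an instability. For every $\omega>0$, two quadratic clients with a common minimizer make FA-GC diverge over a range of local run lengths, whatever the server step size and refresh rate. The instability also occurs for stochastic Adam with momentum and evolving second moments. It disappears, along with the $\omega\kappa$ term, if the client's tracker is subtracted before the optimizer and the server's direction is added after it.

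## I. Introduction

Federated learning saves communication by taking many local steps per round. Under data heterogeneity, these steps need a correction. In SCAFFOLD [2], client $i$ stores a tracker $y_i$ of its own gradient and adds $y-y_i$ to each new gradient, where $y$ is the average tracker. ProxSkip [3] showed that corrected local training can reduce the number of rounds from order $\kappa$ to order $\sqrt\kappa$. This gain requires long runs: with $K$ steps of size $\eta$ on $L$-smooth losses, $K\eta L$ is of order $\sqrt\kappa$.

Chen et al. [1] asked where the correction should go when each client runs its own adaptive optimizer. Their method FA-GC applies it to the optimizer's input, and their baseline FA-NT applies it to the output. Only the first placement has the right fixed points in general. Their convergence theorem sends $K\eta$ to zero, so it does not show whether this placement permits long runs.

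This leads to two questions:

1. *How long can FA-GC clients train between communications when their optimizers have learned different scalings?*
2. *Must the two terms $y$ and $-y_i$ enter on the same side of the optimizer?*

**Key Challenges.** Each client descends in its own metric, while the server averages models and gradients with equal weights. There is then no obvious norm that a round contracts. A lower bound must also cover every choice of local steps, step sizes and sampling rates.

**Our Approach and Contributions.** We measure the disagreement between preconditioners by one number $\omega$ and determine its cost.

- We give a two-dimensional example on which FA-GC diverges whenever $1/\omega\lesssim K\eta L\lesssim\omega\kappa$, for any $0<\omega\le1$ (Theorem IV.1).
- We prove linear convergence for $K\eta L$ up to order $1/\omega$, with a logarithmic loss for nonquadratic objectives (Theorem V.2). To our knowledge, this is the first guarantee in which local steps accelerate FA-GC.
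- We prove a matching lower bound for all $\omega>0$, using one instance for all tunings (Theorem V.3). On quadratics, FA-GC retains the $\sqrt\kappa$ rate exactly when $\omega=O(1/\sqrt\kappa)$.
- We show that splitting the correction across the optimizer removes $\omega$ from the rate (Theorem V.5).
- We show that fixed preconditioners give the exact linearization of stochastic Adam in the limit of many small local steps. Unequal noise levels are enough to cause the instability (Theorem V.6).

## II. Related Works

**Drift correction and local training.** The guarantees for FA-GC [1], PAdaMFed [4] and FedMuon [5] require a small total local displacement. Accelerated rates are known for ProxSkip [3] and for 5GCS [7], which solves explicit proximal subproblems. The closest positive result is i-Scaffnew [6]. It allows client-specific scalar step sizes, using weighted averaging and a random number of local steps. We take from it the idea of giving each client its own inner product. Khandelwal et al. [8] empirically connect failures of SCAFFOLD to the edge of stability. The divergence studied here occurs even when $\eta L$ is arbitrarily small.

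**Private preconditioners.** Wang et al. [9] showed that fixed client preconditioners bias local training, and reduced the bias by reweighting updates. Other methods share one preconditioner [11]. Liu et al. [10] observe that preconditioner drift harms training, give an upper bound containing a drift term, and synchronize optimizer states. For gradient tracking with one step per communication, Nedić et al. [12] give sufficient conditions on the spread of scalar step sizes. We know of no earlier matching upper and lower bounds in terms of preconditioner disagreement.

**Analysis tools.** Our local-run estimate uses a summation familiar from tight analyses of gradient descent [14]. The passage to Adam uses standard stochastic averaging [15]. The averaged direction is the Adam vector field of Dereich and Jentzen [16].

## III. Background and Preliminaries

**System model.** The $n$ clients minimize $f=n^{-1}\sum_if_i$ on $\mathbb R^d$, with minimizer $x^*$. A bar denotes an average over clients, and $|v|_W^2=v^\top Wv$.

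In each round of FA-GC, a uniform sample of $S$ clients starts from the server model $x$. Each takes $K$ steps of size $\eta$, feeding $g-\lambda_i$ to its optimizer. Here $g$ is its current gradient and $\lambda_i=y_i-y$. The server adds $\eta_g$ times the average model change. A uniform subset of $\widetilde S\ge1$ of these clients refreshes $y_i$ to the average of its $K$ raw gradients. Write $\widetilde s=\widetilde S/n$ and $\gamma=K\eta$.

**Adaptive client updates.** Adam outputs $m/(\sqrt v+\epsilon)$, where $m$ and $v$ are moving averages of its inputs and their squares, with decays $\beta_1$ and $\beta_2$. Except in Theorem V.6, we use the *frozen model*, as in [9]:
$$
x_i^{k+1}=x_i^k-\eta D_i\big(\nabla f_i(x_i^k)-\lambda_i\big),\qquad x_i^0=x, \tag{1}
$$
with fixed symmetric $D_i\succ0$. Put $W_i=D_i^{-1}$ and $\Delta_i=x-x_i^K$. Summing (1) shows that a refreshed tracker is
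$$
y_i^+=\lambda_i+W_i\Delta_i/\gamma. \tag{2}
$$

**Assumption III.1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth in its own norm $|\cdot|_{W_i}$.

No bound on data heterogeneity is assumed. Define the condition number, the *run length* and the *disagreement* by
$$
\kappa=L/\mu,\qquad \Gamma=K\eta L,\qquad \omega=\lambda_{\max}(\bar D\,\bar W)-1 .
$$
We have $\omega\ge0$, with equality for a shared preconditioner. For diagonal $D_i$, $1+\omega$ is the largest coordinatewise ratio of their arithmetic mean to their harmonic mean.

## IV. Splitting the Correction

### A. Motivation and Challenges

**Why Can Long Runs Fail?** Consider clients that measure the same two correlated features in different units. Let $n$ be even and $0<\theta<1$. Set
$$
\mathsf e=\tfrac1{\sqrt2}(1,1),\quad \mathsf o=\tfrac1{\sqrt2}(1,-1),\quad A=\mu\,\mathsf e\mathsf e^\top+L\,\mathsf o\mathsf o^\top,\quad B_\pm=\operatorname{diag}(1\pm\theta,1\mp\theta).
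$$
The instance $\mathcal E_\theta$ has $n/2$ clients of each sign, with
$$
f_\pm(x)=\tfrac12x^\top B_\pm^{-1}AB_\pm^{-1}x,\qquad D_\pm=B_\pm^2 .
$$
Every client is minimized at $0$, and each preconditioner exactly undoes its client's units. The disagreement is $\omega=4\theta^2/(1-\theta^2)^2$.

**Theorem IV.1 (Divergence, proof in Appendix A).** *Suppose $\eta L\le1$ and*
$$
2/\theta^2\le\Gamma\le\theta^2\kappa/2. \tag{3}
$$
*Start FA-GC on $\mathcal E_\theta$ at a nonzero multiple of $\mathsf e$, with zero trackers. For every $\eta_g>0$, $S$ and $\widetilde S$, the server models satisfy $\limsup_t|\mathbb Ex^t|^{1/t}>1$.*

For example, take $\theta=1/2$, $\kappa=1000$, $\eta L=1/2$, $K=60$, $\eta_g=1$ and $\widetilde S=n$. Formula (8) gives a growth factor of about $1.46$ per round.

**Remark IV.2 (FA-NT, proof in Appendix A).** Moving the whole correction after the optimizer does not help. If $\kappa>1/\theta^2$, the mean dynamics of FA-NT on $\mathcal E_\theta$ have a real eigenvalue above one for every tuning with $\eta L<2$.

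### B. Federated Adaptive Framework with Split Correction

In FA-GC, the common vector $y$ moves client $i$ along $-D_iy$, so clients respond differently to the same global information. The following variant gives them the same response.

**FA-SC Algorithm.** The server fixes a matrix $M\succ0$, and all clients participate. In each round:

1. Set $u=-\gamma M^{-1}y$.
2. Each client starts from $x$ and takes $K$ steps. It feeds $g-y_i$ to its optimizer, receives a direction $d$, and moves by $-\eta d+u/K$.
3. Each client uploads its average raw gradient as $y_i^+$.
4. The server sets $x^+=x-\gamma M^{-1}y^+$.

In the frozen model, the local run is (1) with $\lambda_i=y_i+W_iu/\gamma$. For $M=\bar W$, (2) shows that $x^+$ is the $W_i$-weighted average of the local models. FA-SC is thus a matrix, fixed-$K$ analogue of i-Scaffnew [6], related to [9] and to preconditioned primal–dual methods [13]. We use it to show that the cost of $\omega$ is avoidable.

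**Communication and stored state.** After the first round, $u$ is the difference of the last two server models. A client that retains the previous model therefore downloads one vector and uploads one. FA-GC with full refresh uses four. The server needs only an estimate of $\bar W$ within a constant factor.

## V. Convergence Analysis

**Norms.** For tuples $v=(v_i)_{i\le n}$, use the inner product $\langle v,v'\rangle=n^{-1}\sum_iv_i^\top W_iv_i'$ and its norm $\|\cdot\|$. Identify a vector with the corresponding constant tuple. Define
$$
a=x-x^*,\qquad b_i=\gamma D_i\big(\lambda_i-\nabla f_i(x^*)\big),\qquad \Delta=(\Delta_i)_i .
$$
Let $\Lambda=64$ if all losses are quadratic, and $\Lambda=64+\log(1+\Gamma)$ otherwise. Put
$$
N=\kappa/\Gamma+\Gamma+\Lambda+1 .
$$

**Lemma V.1 (One local run, proof in Appendix B).** *Under Assumption III.1, let $\eta L\le1/2$. For any $x$ and any offsets $\lambda_i$, there is $Q\ge0$ such that*
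$$
\|b+\Delta\|^2-\|b\|^2\le2\langle a,b+\Delta\rangle-Q, \tag{4}
$$
$$
\begin{aligned}
\|a\|^2&\le(\kappa/\Gamma+\Lambda)Q,&\quad \|b\|^2&\le(1+\Gamma)Q,\\
\|\Delta\|^2&\le\Lambda Q,& \|b+\Delta\|^2&\le(\Gamma+\Gamma^2\Lambda)Q .
\end{aligned} \tag{5}
$$

**Theorem V.2 (Upper bound, proof in Appendix B).** *Under Assumption III.1, let $S=\widetilde S=n$, $\eta_g=1$, $\eta L\le1/2$ and $\omega\Gamma\Lambda\le10^{-4}$. Then FA-GC satisfies*
$$
|x^t-x^*|_{\bar W}^2\le4(1+\omega)\Big(1-\frac1{4N}\Big)^t\big(\|a^0\|^2+\|b^0\|^2\big).
$$

**Theorem V.3 (Lower bound, proof in Appendix A).** *Let $\kappa\ge1$, $\omega>0$, and let $n$ be even. There are a quadratic instance on $\mathbb R^6$ with these parameters and a starting point with the following property. For every $K$, $\eta\in(0,2/L)$, $\eta_g>0$, $S$ and $\widetilde S$, FA-GC with zero initial trackers satisfies*
$$
\limsup_t|\mathbb Ex^t-x^*|^{1/t}\ge1-\frac{264}{\sqrt\kappa+\omega\kappa}.
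$$
*The preconditioners are diagonal, and all clients have the same minimizer.*

**Corollary V.4 (Tight rate).** *For $\omega>0$, the optimal worst-case linear rate of FA-GC on quadratics, over the tunings in Theorem V.3, is $1-\Theta\big(1/(\sqrt\kappa+\omega\kappa)\big)$. For general losses under Assumption III.1, the upper bound holds with $\omega\log(e+1/\omega)$ in place of $\omega$.*

*Proof.* Take $\Gamma=\min\{\sqrt\kappa,10^{-6}/\omega'\}$ and $K=\lceil2\Gamma\rceil$, where $\omega'=\omega$ for quadratics and $\omega'=\omega\log(e+1/\omega)$ otherwise. Then $\omega\Gamma\Lambda\le65\cdot10^{-6}$ and $N=O(\sqrt\kappa+\omega'\kappa)$. Apply the two theorems. ∎

Once $\omega$ is bounded away from zero, a single local step is therefore optimal up to a constant factor in the worst case. Even perfect private preconditioners, with $\kappa=1$, leave a cost of $\Theta(1+\omega)$ rounds. The split correction has neither limitation.

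**Theorem V.5 (Split correction, proof in Appendix B).** *Under Assumption III.1, let $\eta L\le1/2$ and $\bar W\preceq M\preceq\nu\bar W$. For every $K$ and every $\omega$, FA-SC satisfies*
$$
|x^t-x^*|_M^2\le\Big(1-\frac1{\nu N}\Big)^t\Big(|x^0-x^*|_M^2+\frac{\gamma^2}n\sum_i|y_i^0-\nabla f_i(x^*)|_{D_i}^2\Big).
$$
*Taking $\Gamma=\sqrt\kappa$ gives $N=O(\sqrt\kappa)$.*

We next return to Adam itself, with both moments updated at every step.

**Theorem V.6 (Stochastic Adam, proof in Appendix C).** *Let the $f_i$ be $C^2$, smooth and strongly convex. Let coordinate $j$ of client $i$'s gradients carry independent $\mathcal N(0,\sigma_{ij}^2)$ noise, with $\sigma_{ij}>0$. All clients participate and refresh. They run Adam without bias correction, with persistent zero-initialized moments, $\epsilon>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. Fix $\gamma$ and the initial model and trackers, and let $K\to\infty$ with $\eta=\gamma/K$.*

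*(i) For both FA-GC and FA-SC, the model and trackers at each round converge in probability to the iterates of a $C^1$ map that fixes the solution. Its Jacobian there is the $K\to\infty$ limit of a frozen round on quadratics with Hessians $\nabla^2f_i(x^*)$ and $D_i=\operatorname{diag}_j(D(\sigma_{ij}))$. The function $D$ maps $(0,\infty)$ continuously onto $(0,1/\epsilon)$.*

*(ii) Suppose $\epsilon\le1/4$ and (3) holds, and fix $\eta_g>0$. For the losses of $\mathcal E_\theta$, there are noise levels and $r>0$ with the following property. For every sufficiently small $\xi\ne0$, FA-GC started at $\xi\mathsf e$ with zero trackers has a round $t$ at which $\mathbb P(|x^t|>r)\to1$.*

*(iii) For FA-SC with $M\succeq\bar W$, the solution is locally exponentially stable under the limit map for every $\gamma$.*

By (i) and continuity of the spectral radius, the rates in Corollary V.4 also govern this limit map near the solution. Any diagonal preconditioners can be realized, since replacing $(D_i,f_i)$ by $(cD_i,f_i/c)$ only rescales the trackers. Appendix C also shows that $M=\operatorname{diag}(\bar\sigma+\epsilon)/\beta_1$ is admissible in (iii) when $\beta_1>0$.

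**Scope of the Guarantees.** The global results concern the frozen model. The results for Adam are local and asymptotic in $K$, and do not cover momentum whose memory grows with $K$. They are consistent with the convergence theorem of [1], which uses short runs. The constants are not optimized.

### A. Proof Sketch

**Step 1: Local energy.** Lemma V.1 shows that a run of any length dissipates enough energy to control both errors $a$ and $b$.

**Step 2: Aggregation.** In our inner product, equal-weight averaging is an oblique projection, at distance exactly $\sqrt\omega$ from the orthogonal one. After a change of variables, the resulting error is $O(\sqrt{\omega\Gamma\Lambda})\,Q$. The split correction has no such error.

**Step 3: Lower bound.** On $\mathcal E_\theta$, symmetry reduces a round to a $2\times2$ matrix, whose trace rules out intermediate run lengths. Shorter runs move the model slowly, and longer runs move the trackers slowly.

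## VI. Conclusion and Future Works

Correcting before adapting removes the fixed-point bias of private optimizers, but their disagreement still costs order $\omega\kappa$ rounds and can cause divergence. Splitting the correction removes this cost. Open problems include the logarithmic gap for nonquadratic losses, global guarantees with evolving moments, and the corresponding law for Muon.

# Supplemental Appendix

## Appendix A. Proofs of the Lower Bounds

### A. Mean dynamics

Define
$$
\rho_h=1-(1-\eta h)^K,\quad \varphi_h=\frac{\rho_h}{\gamma h},\quad \tau_h=\eta_g\rho_h,\quad \psi_h=\widetilde s\varphi_h,\quad R=\frac{\rho_\mu}{\rho_L}.
$$
For $0<\eta h<2$, we have $\rho_h>0$ and $0<\varphi_h=K^{-1}\sum_{k<K}(1-\eta h)^k\le1$. Also $\tau_\mu=R\tau_L$ and $\psi_\mu=\kappa R\psi_L$.

Consider a client with preconditioner $B^2$ and loss $\frac12x^\top B^{-1}AB^{-1}x$. Solving (1) in the variable $B^{-1}x$ gives
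$$
\Delta=B\rho(A)B^{-1}x-\gamma B\varphi(A)B\lambda, \tag{6}
$$
where $\rho$ and $\varphi$ act on eigenvalues. The updates are linear, and sampling is independent of the current state. By (2), the expectations therefore follow
$$
x^+=x-\eta_g\bar\Delta,\qquad \lambda_i^+=\lambda_i+\frac{\widetilde s}\gamma\big(W_i\Delta_i-\overline{W\Delta}\big). \tag{7}
$$

Below, (7) reduces to $2\times2$ matrices $J$ with $J_{12}J_{21}\ne0$, whose first coordinate is the model. For such matrices,
$$
\sum_{t\ge0}(J^t)_{11}z^{-t-1}=\frac{z-J_{22}}{\det(zI-J)}
$$
for large $|z|$. No pole cancels, since the denominator equals $-J_{12}J_{21}$ at $z=J_{22}$. Hence a nonzero initial model with zero trackers has $\limsup_t|\mathbb Ex^t|^{1/t}$ equal to the spectral radius of $J$.

### B. Proof of Theorem IV.1

Swapping the two coordinates exchanges the client types, fixes $\mathsf e$ and negates $\mathsf o$. The plane $x=\xi\mathsf e$, $\lambda_\pm=\pm\zeta\mathsf o$ is therefore invariant under (7). On it,
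$$
\xi^+=\xi-\eta_g\mathsf e^\top\Delta_+,\qquad \zeta^+=\zeta+(\widetilde s/\gamma)\,\mathsf o^\top W_+\Delta_+ .
$$
In the basis $(\mathsf e,\mathsf o)$ we have $A=\operatorname{diag}(\mu,L)$ and $B_+=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}$. Substituting in (6) gives
$$
J-I=\begin{pmatrix}
\dfrac{\theta^2\tau_L-\tau_\mu}{1-\theta^2}&\eta_g\gamma\theta(\varphi_\mu+\varphi_L)\\[2mm]
-\dfrac{\widetilde s\,\theta(\rho_\mu+\rho_L)}{\gamma(1-\theta^2)^2}&\dfrac{\theta^2\psi_\mu-\psi_L}{1-\theta^2}
\end{pmatrix}. \tag{8}
$$
Both diagonal entries are positive if $1/(\theta^2\kappa)<R<\theta^2$. Since the off-diagonal entries have opposite signs, $J-I$ then has positive trace and determinant. Both eigenvalues of $J$ consequently have real part above one.

For $\eta h\le1$, we have $\gamma h/(1+\gamma h)\le\rho_h\le\min\{1,\gamma h\}$. Condition (3) implies $1<\Gamma<\kappa$, so
$$
\frac1{\theta^2\kappa}\le\frac\Gamma{2\kappa}<\frac\Gamma{\kappa+\Gamma}\le R\le\frac{1+\Gamma}\kappa<\frac{2\Gamma}\kappa\le\theta^2 . \qquad∎
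$$

*Proof of Remark IV.2.* FA-NT uses the direction $D_i\nabla f_i-\lambda_i$ and refreshes to $y_i^+=\lambda_i+\Delta_i/\gamma$. On the same plane, with $B=B_+$,
$$
J-I=\operatorname{diag}(-\eta_g,\widetilde s/\gamma)\cdot\gamma B\varphi(A)B^{-1}\cdot\big[BAB^{-1}\mathsf e,\ -\mathsf o\big].
$$
Its determinant is $\eta_g\widetilde s\gamma\varphi_\mu\varphi_L(\mu-\theta^2L)/(1-\theta^2)<0$, so it has a positive eigenvalue. ∎

### C. Proof of Theorem V.3

**Step 1: Scalar blocks.** Given $h>0$ and $c>1$, choose scalars $D_\pm$ with $\bar D\bar W=c$, and let $f_\pm(x)=hW_\pm x^2/2$. For $\lambda_\pm=\pm\zeta$, equations (6) and (7) give
$$
J=\begin{pmatrix}1-\tau_h&\eta_g\gamma\varphi_h(D_+-D_-)/2\\ \widetilde s\rho_h(W_+-W_-)/(2\gamma)&1-\psi_h\end{pmatrix}.
$$
Since $(D_+-D_-)(W_+-W_-)/4=1-c$, the matrix $I-J$ has trace $\tau_h+\psi_h$ and determinant $c\tau_h\psi_h$. Whether its eigenvalues are real or complex, one has real part at most $2c\tau_h\psi_h/(\tau_h+\psi_h)$. Thus the spectral radius of $J$ is at least
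$$
1-2c\min\{\tau_h,\psi_h\}. \tag{9}
$$
If that radius is below one, then $\operatorname{tr}J>-2$ and $\det J<1$, which give
$$
\tau_h<4,\qquad c<1/\tau_h+1/\psi_h . \tag{10}
$$

**Step 2: The instance.** Put $\chi=1+\omega$. Take the direct sum of:

- four scalar blocks, with $h\in\{\mu,L\}$ and $c\in\{\min(\chi,2),\chi\}$;
- the block $\mathcal E_\theta$ with disagreement $\min(\omega,8)$.

For $\omega\le8$ we have $\theta^2=\omega/(1+\sqrt\chi)^2\ge\omega/16$. For $\omega>8$ we have $\theta^2=1/2$. Start from the all-ones vector. The limsup in the theorem is then the largest spectral radius $r$ among the blocks, and we may assume $r<1$.

Set $X=1/\tau_\mu$, $Y=1/\psi_L$ and $Z=\max\{X,Y\}$. By (9), $1-r\le4/Z$. From $\tau_L<4$ and $\psi_\mu\le1$,
$$
X>1/(4R),\qquad Y\ge\kappa R. \tag{11}
$$
Multiplying gives $Z\ge\sqrt\kappa/2$.

**Step 3: Small disagreement.** Since $r<1$, the trace of (8) is negative:
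$$
\frac{\theta^2/R-1}X+\frac{\theta^2\kappa R-1}Y<0. \tag{12}
$$
Hence $R>\theta^2$ or $R<1/(\theta^2\kappa)$. In either case, (11) gives $Z\ge\theta^2\kappa/4$. If $\omega\le8$, then $Z\ge\omega\kappa/64$.

**Step 4: Large disagreement.** Let $\omega>8$. Applying (10) with $c=\chi$ gives
$$
\chi<RX+Y,\qquad \chi<X+Y/(\kappa R). \tag{13}
$$
We claim $Z\ge\chi\kappa/16$. One of $R$ and $1/(\kappa R)$ is at most one, so $\chi<2Z$. This proves the claim for $\kappa\le8$.

Let $\kappa>8$. The substitution $(X,Y,R)\mapsto(Y,X,1/(\kappa R))$ preserves (12) and (13), so we may assume $R>1/2$. If $Y/(\kappa R)\ge\chi/2$, then $Y\ge\chi\kappa/4$. Otherwise (13) gives $X>\chi/2$, and (12) gives
$$
Y>(\kappa R/2-1)X\ge\kappa X/8\ge\chi\kappa/16 .
$$

In all cases $\sqrt\kappa+\omega\kappa\le66Z$, and the theorem follows from $1-r\le4/Z$. ∎

## Appendix B. Proofs of the Upper Bounds

### A. Proof of Lemma V.1

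We prove the bounds for one client and then average them. Take gradients and norms in that client's $W_i$ inner product. Translate $x^*$ to zero, and let $\tilde f$ be the loss minus its first-order Taylor polynomial there. The run is gradient descent on $\Phi=\tilde f-\langle b,\cdot\rangle/\gamma$, from $x_0=a$ to $z=x_K=a-\Delta$. Write $g_k=\nabla\Phi(x_k)$.

**Step 1: Energy.** Smooth convex functions satisfy
$$
\Phi(v)\ge\Phi(v')+\langle\nabla\Phi(v'),v-v'\rangle+\tfrac1{2L}|\nabla\Phi(v)-\nabla\Phi(v')|^2 .
$$
Since $\eta\le1/L$, this gives $\Phi(x_k)-\Phi(x_{k+1})\ge\frac\eta2(|g_k|^2+|g_{k+1}|^2)$. Convexity and $\Phi(0)=0$ give $\langle g_k,x_k\rangle\ge\Phi(x_k)$. Therefore
$$
|x_{k+1}|^2-|x_k|^2\le-2\eta\Phi(x_k)+\eta^2|g_k|^2\le-2\eta\Phi(z)-\eta^2\Big(2\sum_{k<j<K}|g_j|^2+|g_K|^2\Big).
$$
Define
$$
P=2\gamma\tilde f(z),\qquad U=\eta^2\Big(2\sum_{j=1}^{K-1}j|g_j|^2+K|g_K|^2\Big),\qquad Q=P+U .
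$$
Summing over $k<K$ yields $|z|^2-|a|^2\le2\langle b,z\rangle-Q$, which rearranges to (4).

**Step 2: Movement.** We show that $|x_k-z|^2\le\Lambda U$ for every $k$. Smoothness and nonexpansiveness of the gradient step give
$$
(1-\eta L)|g_k|\le|g_{k+1}|\le|g_k| .
$$
In particular, $U\ge\eta^2l^2|g_l|^2$ for $1\le l\le K$. Take $l=\min\{K,\lfloor1/(2\eta L)\rfloor\}$. Then $|g_l|\ge|g_0|/2$, so the first $l$ steps have total length at most $\eta l|g_0|\le2\sqrt U$. If $l<K$, then $K/l\le4\Gamma$, and Cauchy–Schwarz gives
$$
\Big(\eta\sum_{j=l}^{K-1}|g_j|\Big)^2\le U\sum_{j=l}^{K-1}\frac1{2j}\le\frac U2\big(1+\log(4\Gamma)\big).
$$
The squared path length is thus at most $(11+\log(1+\Gamma))U$.

For a quadratic, $U$ is a sum over eigencoordinates. In a coordinate with curvature $h$, define $l$ using $h$ in place of $L$. The path in that coordinate has length at most $\min\{\gamma,1/h\}|g_0|\le4\eta l|g_0|\le8\sqrt{U_h}$, where $U_h$ is its contribution to $U$. Summing squares gives $\Lambda=64$.

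**Step 3: The four bounds.** Strong convexity gives $|z|^2\le(\kappa/\Gamma)P$, and smoothness gives $\gamma|\nabla\tilde f(z)|\le\sqrt{\Gamma P}$. We also have $b=\gamma\nabla\tilde f(z)-\gamma g_K$ and $b+\Delta=\eta\sum_{k<K}\nabla\tilde f(x_k)$. Hence
$$
|a|\le\sqrt{\kappa P/\Gamma}+\sqrt{\Lambda U},\qquad |b|\le\sqrt{\Gamma P}+\sqrt U,\qquad |b+\Delta|\le\sqrt{\Gamma P}+\Gamma\sqrt{\Lambda U}.
$$
Cauchy–Schwarz and $|\Delta|^2\le\Lambda U$ prove (5). ∎

### B. Proof of Theorem V.2

**Step 1: The averaging operator.** Let $\mathcal C$ be the subspace of constant tuples and $\Pi$ its orthogonal projector. Let $Ev=\bar v$. Its adjoint is $(E^*v)_i=D_i\overline{Wv}$. The operator $C=E-\Pi$ vanishes on $\mathcal C$ and takes values in $\mathcal C$. On $\mathcal C$ we therefore have
$$
G:=EE^*=I+CC^*=\bar D\bar W .
$$
It follows that $\|C\|^2=\omega$.

**Step 2: A change of variables.** We have $a\in\mathcal C$. Also $b\perp\mathcal C$, because $\bar\lambda=0$ and $\nabla f(x^*)=0$. Write $\Delta=p+q$ with $p\in\mathcal C$ and $q\perp\mathcal C$. By (2), a round gives
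$$
a^+=a-E\Delta=a-p-Cq,\qquad b^+=b+\Delta-E^*\Delta=b+q-C^*p .
$$
Thus $w=a+Cb$ satisfies $w^+=w-Gp$. Define $V=\langle w,G^{-1}w\rangle+\|b\|^2$. Expanding and using $\langle a,b\rangle=0$,
$$
V^+-V=\big[\|b+\Delta\|^2-\|b\|^2-2\langle a,b+\Delta\rangle\big]-\langle4b+2q,C^*p\rangle+2\|C^*p\|^2 .
$$
The bracket is at most $-Q$ by (4).

**Step 3: Absorption.** Since $p=\Pi\Delta=\Pi(b+\Delta)$ and $\Lambda\le64(1+\Gamma)$, (5) gives
$$
\|p\|^2\le2\Lambda\min\{1,\Gamma\}Q,\qquad \|4b+2q\|\le20\sqrt{(1+\Gamma)Q}.
$$
Using $(1+\Gamma)\min\{1,\Gamma\}\le2\Gamma$, we obtain
$$
V^+-V\le-\big(1-40\sqrt{\omega\Gamma\Lambda}-4\omega\Gamma\Lambda\big)Q\le-Q/2 .
$$
Now $w=E(a+b)$, and $E^*G^{-1}E$ is an orthogonal projector. Hence $V\le2(\|a\|^2+\|b\|^2)\le2NQ$, and so $V^+\le(1-\frac1{4N})V$. Finally, $a=w-Cb$ and Cauchy–Schwarz give $\|a\|^2\le(1+2\omega)V$. ∎

### C. Proof of Theorem V.5

Put $e_i=\gamma D_i(y_i-\nabla f_i(x^*))$. Then $b=e+u$, $e^+=b+\Delta$ by (2), and $a^+=a+u^+$. Every constant tuple $v$ satisfies $\langle v,e\rangle=\gamma v^\top y=-v^\top Mu$. Consequently
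$$
V:=|a|_M^2+\|e\|^2-|u|_M^2=|a|_M^2+\|b\|^2+|u|_{M-\bar W}^2,
$$
and
$$
2\langle a,e^+\rangle=-2a^\top Mu^+=|a|_M^2-|a^+|_M^2+|u^+|_M^2 .
$$
Substituting in (4) gives
$$
V^+\le|a|_M^2+\|b\|^2-Q=V-Q-|u|_{M-\bar W}^2 .
$$
By (5), $V\le\nu N(Q+|u|_{M-\bar W}^2)$. Thus $V^+\le(1-\frac1{\nu N})V$. The theorem follows from $|a|_M^2\le V\le|a|_M^2+\|e\|^2$. ∎

## Appendix C. Proof of Theorem V.6

**Step 1: Adam's averaged direction.** Let $\alpha_j=(1-\beta_1)\beta_1^j$ and $w_j=(1-\beta_2)\beta_2^j$. For a scalar input history $(s_j)_{j\ge0}$, listed from newest to oldest, Adam outputs
$$
d=\frac m{\varrho+\epsilon},\qquad m=\sum_j\alpha_js_j,\qquad \varrho=\Big(\sum_jw_js_j^2\Big)^{1/2}.
$$
Cauchy–Schwarz gives $|m|\le c_0\varrho$, where $c_0^2=\sum_j\alpha_j^2/w_j<\infty$. For any two histories, it follows that
$$
|d|\le c_0,\qquad |d-d'|\le\big(|m-m'|+c_0|\varrho-\varrho'|\big)/\epsilon. \tag{14}
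$$
Take $s_j=g+\sigma Z_j$ with independent standard normal $Z_j$, and let $F_\sigma(g)=\mathbb Ed$. This function is odd. Almost surely $\varrho>0$ for all $g$, and
$$
\partial_gd=\frac1{\varrho+\epsilon}-\frac{m\sum_jw_js_j}{\varrho(\varrho+\epsilon)^2},\qquad |\partial_gd|\le\frac{1+c_0}\epsilon .
$$
By dominated convergence, $F_\sigma$ is Lipschitz and $C^1$, and $D(\sigma):=F_\sigma'(0)$ is continuous.

At $g=0$, flipping the sign of one $Z_j$ preserves $\varrho$, so the cross terms in $m\sum_jw_js_j$ contribute zero in expectation. Since $0\le\alpha_j\le1-\beta_1$,
$$
\mathbb E\frac{\beta_1\varrho+\epsilon}{(\varrho+\epsilon)^2}\le D(\sigma)\le\mathbb E\frac1{\varrho+\epsilon}.
$$
Both bounds lie in $(0,1/\epsilon)$. They tend to $1/\epsilon$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$, which proves the range of $D$. Jensen's inequality and $\mathbb E\varrho\le\sigma$ also give $D(\sigma)\ge\beta_1/(\sigma+\epsilon)$. This justifies the choice of $M$ in Section V.

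**Step 2: Averaging one round.** Fix a client, and let $F_i$ apply $F_{\sigma_{ij}}$ in coordinate $j$. Let $c$ be the offset subtracted from its gradients. Thus $c=y_i-y$ and $u=0$ for FA-GC, while $c=y_i$ for FA-SC. Assume inductively that $(x,c,u)$ converges in probability to a constant and that the stored moments are bounded in probability.

By (14), with probability tending to one, the mean inputs $G_k=\nabla f_i(x_i^k)-c$ stay in a fixed compact set and satisfy $|G_k-G_j|\le C\eta|k-j|$. Here $C$ denotes constants independent of $K$.

Extend this round's noise sequence independently into the infinite past. Let $d_k(g)$ be Adam's output for this noise and the constant mean input $g$. The sequence $d_k(g)$ is stationary and ergodic, with mean $F_i(g)$. Apply the triangle inequality to the weighted sum $m$ and the weighted norm $\varrho$. By (14), the actual direction $d^k$ satisfies
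$$
|d^k-d_k(g)|\le C\big(|G_k-g|+\eta\big)+\beta_2^{k/2}Y_K
$$
for all $g$ in the compact set, where $Y_K$ is bounded in probability.

Split the $K$ steps into $p$ nearly equal blocks, and choose a finite $1/p$-net of the compact set. Within each block, $G_k$ stays within $C/p$ of one net point. For each block and each net point $g$, the block average of $d_k(g)$ tends to $F_i(g)$ in probability. There are finitely many such pairs, so
$$
\max_{k\le K}\ \eta\Big|\sum_{j<k}\big(d^j-F_i(G_j)\big)\Big|\le C/p+o_{\mathbb P}(1).
$$
Since $p$ is arbitrary, Grönwall's inequality shows that the local path converges uniformly in probability to the solution of
$$
\dot x_i=-F_i\big(\nabla f_i(x_i)-c\big)+u/\gamma\quad\text{on }[0,\gamma]. \tag{15}
$$
The average noise vanishes, so the new tracker converges to the time average of $\nabla f_i$ along this path. The comparison of $m$ and $\varrho$ with their stationary versions also bounds the final moments in probability. This completes the induction.

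The vector field in (15) is $C^1$ and vanishes at the solution. Its linearization there replaces $F_i$ by $D_i$ and $f_i$ by its quadratic approximation. The frozen run is the Euler scheme for this linear equation, which proves (i).

**Step 3: Instability.** Choose noise levels with $D(\sigma)=(1\pm\theta)^2$, arranged to give $D_\pm$ and swapped between the client types. This is possible because $(1+\theta)^2<4\le1/\epsilon$. By symmetry, the limit map preserves the plane $(\xi,\zeta)$ of Appendix A. Its Jacobian on that plane is given by (8) with $\rho_h=1-e^{-\gamma h}$. This function satisfies the same bounds used there, so both eigenvalues lie outside the unit circle.

In a suitable norm, the map therefore expands the distance to zero by a fixed factor above one throughout a small ball. Since $J_{12}\ne0$, we may shrink the ball so that $\max\{|\xi|,|\xi^+|\}\ge c_1\|(\xi,\zeta)\|$ on it, for some $c_1>0$. Choose $r_1>0$ such that the ball of radius $r_1$ and its image both lie inside it.

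Every nonzero orbit that starts with norm below $r_1$ reaches norm at least $r_1$. At the first such round or the next, $|\xi|\ge c_1r_1$. Part (i) now gives (ii), with $r=c_1r_1/2$.

**Step 4: Stability.** Apply Theorem V.5 to the quadratic approximations, with any finite $\nu$ such that $M\preceq\nu\bar W$. Its proof gives geometric decay of $(a,b)$, and the next full state is a linear function of $(a,b)$. For all large $K$, the frozen round thus has spectral radius at most $(1-1/(\nu N))^{1/2}$. This bound does not depend on $K$ and passes to the Jacobian of the limit map, proving (iii). ∎
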